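\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\N{\mathcal{N}}
\def\G{\mathcal{G}}
\def\LI{\mathcal{L}}
\def\actions{\mathcal{A}}
\def\Reg{\mathrm{Regret}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\vt{\vartheta}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Competing with Every Policy in Non-Stationary Contextual Bandits\\ via Backward Predictive Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive sampling is meant to spend its exploration on information that lasts. Its known guarantee for linear contextual bandits grows with the dimension and with all the information that the environment produces, and it does not compare the algorithm with other policies. We prove such a comparison for every linear contextual bandit with Gauss--Markov drift. A time-reversed form of predictive sampling satisfies, for all policies $\pi$ at once,
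\[
\Reg(T)\le \tilde O\Big(\Reg(T;\pi)+\sqrt{T\,\LI(T;\pi)}+1\Big),
\]
where $\LI(T;\pi)$ is the lasting information that $\pi$ acquires. The hidden factor is polylogarithmic in the horizon and the number of actions, and is independent of the dimension, the contexts and the drift rates. The competitor may even take arbitrary adaptive linear measurements at no cost in reward. We also prove that in AR(1) bandits with centered rewards, every policy of low regret acquires little lasting information. On every such instance, the average regret of the sampler is therefore at most a fixed power of the Bayes-optimal average regret, up to logarithms. The main inequality is tight up to logarithms, and it fails without the time reversal.
\end{abstract}

\section{Introduction}

In a recommender system, some user preferences change within hours and others persist for months. An agent that explores should pay for the second kind of information and not for the first. \citet{liu2023} designed predictive sampling with this aim. \citet{zhu2023} carried the idea to contextual bandits with high-dimensional features and large action sets, and analyzed an idealized version of their agent, linear predictive sampling (LinPS). Suppose that coordinate $i$ of the $d$-dimensional parameter is an AR(1) process with coefficient $\gamma_i$. Their bound on the long-run average regret is
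\begin{equation}\label{eq:old}
\sqrt{\tfrac d4\textstyle\sum_{i=1}^d\log(1+\gamma_i^2)} .
\end{equation}

This bound shows that LinPS ignores information that expires at once. It does not show that the algorithm makes good use of information that lasts. The bound charges for every coordinate, whether or not a good agent would track it, and it is of order $d$ when the drift is slow. In a large system, a good agent tracks a small and changing part of the environment, which it selects using what it has already seen. The real question is whether a generic sampler can keep up with such an agent. \citet{liu2023} raise this question in the conclusion of their extended version: they ask whether predictive sampling exploits durability near-optimally, and how it compares with other policies.

There is reason for doubt. A sampler only plays actions that might be optimal, whereas a designed policy can search for the best action indirectly. For general priors this makes Thompson sampling exponentially slower than the best policy, even without drift \citep{russo2018}.

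We show that Gaussian environments behave differently. We study LinPS with its learning target reflected in time, and call it backward predictive sampling (BackPS). Our results are as follows.
\begin{enumerate}
\item \textbf{BackPS competes with every policy} (Theorem~\ref{thm:main}). Up to logarithms, its regret is at most that of any competitor, plus the square root of $T$ times the lasting information acquired by \emph{that competitor}. The dimension does not appear, and the contexts and linear dynamics are arbitrary.
\item \textbf{Low regret forces low lasting information} (Theorem~\ref{thm:converse}). This holds in AR(1) bandits with centered rewards, and it removes the information term. If any policy has average regret $\rho$ with $K$ actions per round, then BackPS has average regret $O(\rho^{1/16}\log^2(K/\rho))$ (Corollary~\ref{cor:universal}).
\item \textbf{The form of the bound is necessary} (Section~\ref{sec:examples}). Both terms of Theorem~\ref{thm:main} are needed. Thompson sampling and the original LinPS violate the inequality, although LinPS satisfies it with one explicit extra term.
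\end{enumerate}

\section{Related Work}

\textbf{Information-Theoretic Regret Bounds.}
The analyses of \citet{liu2023} and \citet{zhu2023} follow \citet{russo2016}. They multiply an information ratio, which grows with the dimension or the number of actions, by a measure of the information in the environment. Rate-distortion refinements reduce the second factor and keep the first \citep{dong2018,russo2022,min2023}. \citet{song2026} direct exploration at future optimal actions and match the regret guarantee of Thompson sampling. We take the notion of lasting information from the proof of \citet{zhu2023}. We evaluate it on a competitor, and no information ratio appears in our bound.

\textbf{Gaussian Bandits.}
For Gaussian priors, regret can be bounded through the maximum information gain over all action sequences \citep{srinivas2010,russo2014}; see \citet{zhu2026} for a recent refinement in the linear case. \citet{bogunovic2016} and \citet{mandl2026} give information-gain bounds under drift. The lasting information of a policy never exceeds the maximum information gain. Theorem~\ref{thm:main} therefore transfers square-root information-gain bounds from any policy to BackPS, up to logarithms. Proposition~\ref{prop:adaptive} gives an instance where those bounds are nearly linear in $T$ and ours is $\tilde O(\sqrt T)$.

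\textbf{Comparison with the Bayes-Optimal Policy.}
For independent arms, \citet{sellke2026} prove that Thompson sampling makes at most twice as many mistakes as any policy, as conjectured by \citet{guha2014}. \citet{guha2010} give constant-factor approximations for classes of restless bandits with independent arms. We know of no earlier comparison of a sampling rule with all policies that allows arbitrary correlations, contexts and drift and is free of the dimension.

\section{Contextual Bandits}

\subsection{Gauss--Markov Linear Contextual Bandits}

\begin{definition}[\textbf{Gauss--Markov Linear Contextual Bandit}]\label{def:bandit}
The parameter $\theta_0\in\mathbb R^d$ is Gaussian, and $\theta_{t+1}=\Gamma\theta_t+W_{t+1}$ for a matrix $\Gamma$ and independent $W_t\sim\N(0,S)$. At time $t$ the agent sees a context $C_t$ and a set $\actions_t$ of at most $K$ actions, where $K\ge2$. Action $a$ has a known feature $x_{t,a}=\phi(C_t,a)$, a known offset $b_{t,a}=b(C_t,a)$, and reward
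\[
R_{t+1,a}=b_{t,a}+x_{t,a}^\top\theta_{t+1}+\sigma\xi_{t+1},
\]
with independent $\xi_t\sim\N(0,1)$. Rewards are scaled so that $0<\sigma\le1$ and $\Var(x_{t,a}^\top\theta_{t+1})\le1$ for each feature vector that occurs.
\end{definition}

The agent knows the model. We treat the contexts and action sets as an arbitrary fixed sequence, which competitors may know in advance. Random contexts that are independent of the Gaussian variables are covered by conditioning on them in the proofs.

\begin{example}[\textbf{AR(1) Linear Contextual Bandit}]\label{ex:ar}
Let $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_d)$ with $\gamma_i\in[0,1]$, $S=I-\Gamma^2$, $\theta_0\sim\N(0,I)$ and $\|x_{t,a}\|\le1$. This is the AR(1) model of \citet{zhu2023}, with Gaussian noise and optional offsets.
\end{example}

\subsection{Policies, Observers and Performance}

A policy selects $A_t$, possibly at random, from the history $H_t$ of earlier actions and rewards. We write $R_{t+1}=R_{t+1,A_t}$. We compare against a larger class of agents, which can measure one thing and play another.

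\begin{definition}[\textbf{Observer}]
An observer $\omega$ starts with an independent random seed $D_{-1}$. At time $t\ge0$ it chooses a matrix $V_t$, with any finite number of rows, as a function of $D_{t-1}$. It sees $O_t=V_t\theta_t+Z_t$, where $Z_t$ is fresh standard Gaussian noise. It then selects $B_t\in\actions_t$ as a function of $D_t=(D_{t-1},O_t)$.
\end{definition}

Every policy is an observer, with $V_0=0$, $V_t=x_{t-1,A_{t-1}}^\top/\sigma$ and $B_t=A_t$.

\begin{definition}[\textbf{Regret and Lasting Information}]
Let $f_{t,a}=\E[R_{t+1,a}\mid\theta_t]=b_{t,a}+x_{t,a}^\top\Gamma\theta_t$. For an observer $\omega$, define
\[
\Reg(T;\omega)=\sum_{t=0}^{T-1}\E\Big[\max_{a\in\actions_t}f_{t,a}-f_{t,B_t}\Big],\qquad
\LI(T;\omega)=\sum_{t=0}^{T-1}\I(\theta_{t+1};O_t\mid D_{t-1}).
\]
The long-run average regret is $\overline{\Reg}(\omega)=\limsup_{T}\Reg(T;\omega)/T$.
\end{definition}

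This is the regret of \citet{zhu2023}. Lasting information counts only what a measurement says about the \emph{next} parameter. For a policy $\pi$,
\[
\LI(T;\pi)=\sum_{t=0}^{T-2}\I(\theta_{t+2};A_t,R_{t+1}\mid H_t),
\]
which is a sum of the denominators of their information ratios. It is zero when the $\theta_t$ are independent.

\section{Backward Predictive Sampling}

\subsection{The Algorithm}

Given $H_t$, the parameter $\theta_t$ has a Gaussian law $\N(\mu_t,\Sigma_t)$, computed by the Kalman filter. At each time $t$, a BackPS agent:
\begin{enumerate}
\item draws $\hat\theta_t\sim\N(\mu_t,\Sigma_t)$;
\item forms the forecasts $\hat f_{t,a}=b_{t,a}+x_{t,a}^\top\Gamma\hat\theta_t$;
\item plays $A_t\in\argmax_{a\in\actions_t}\hat f_{t,a}$.
\end{enumerate}
Three samplers fit one template: draw a target from its posterior, then maximize the expected reward given $H_t$ and the draw. The target is $\theta_{t+1}$ for Thompson sampling (TS), $\theta_{t+2}$ for LinPS, and $\theta_t$ for BackPS. Thus BackPS is probability matching \citep{thompson1933} applied to the action of the regret benchmark, and we do not claim the rule itself as new. Like LinPS, it does not explore a coordinate with $\gamma_i=0$.

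Large action sets are often searched only approximately. We call an agent \emph{$\varepsilon$-approximate BackPS} if in step 3 it chooses $A_t$ from $H_t$, $\hat\theta_t$ and fresh randomness, subject to $\E[\max_a\hat f_{t,a}-\hat f_{t,A_t}\mid H_t]\le\varepsilon$.

\subsection{Theoretical Insights and Analysis}

\subsubsection{Why a Sampler Keeps Up with a Designed Search}

Run BackPS and a competitor in the same environment, and ask how much the competitor's data would improve the forecast of the action that BackPS samples. If the improvement is large, then the next reward teaches BackPS something about the competitor's data. The competitor's information limits how often this can happen.

If the improvement is small, we move the sample $\hat\theta_t$ so that it agrees with the competitor's data. The sampled action stays nearly optimal for the moved parameter, and so does the competitor's action. These two actions are independent given $H_t$. For a Gaussian parameter, nearly optimal actions must have nearly equal features. Two independent vectors can be nearly equal only if both are nearly deterministic. So BackPS already knows a good action.

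\subsubsection{Theoretical Analysis}

Throughout, $C$ denotes a universal constant that may change from line to line, and $\Reg(T)$ is the regret of BackPS. All proofs are in the appendix.

\begin{theorem}[\textbf{BackPS Competes with Every Observer}]\label{thm:main}
Consider any Gauss--Markov linear contextual bandit. For every $T$, every observer $\omega$ and every $\delta\in(0,1/2]$, an $\varepsilon$-approximate BackPS agent satisfies
\[
\Reg(T)\le C\ell\Big[\Reg(T;\omega)+\sqrt{\ell\,T\,\LI(T;\omega)}+(\varepsilon+\delta)T\Big],
\qquad \ell=\log(K/\delta).
\]
\end{theorem}

The algorithm depends on neither $\omega$ nor $\delta$, so one may optimize the bound over both. No reversibility is assumed. To bound the regret of BackPS, it is enough to describe an economical way of tracking what matters. The first corollary tracks each coordinate to a precision suited to its durability, and it also covers the original algorithm.

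\begin{corollary}[\textbf{LinPS and the AR(1) Bandit}]\label{cor:ar}
Consider Example~\ref{ex:ar}.
\begin{enumerate}
\item[(a)] LinPS satisfies Theorem~\ref{thm:main} with $\varepsilon=\sqrt{2\nu\log K}$, where $\nu=\sup_{t,a}x_{t,a}^\top\Gamma^2(I-\Gamma^2)x_{t,a}$.
\item[(b)] Suppose all $\gamma_i<1$. Let $s_i=\sup_{t,a}|(x_{t,a})_i|$ and
$\Theta=\sum_i\min\{s_i^2\gamma_i^2,\ s_i\gamma_i\sqrt{1-\gamma_i^2}\}$.
Both BackPS and LinPS have long-run average regret at most $C\ell(\sqrt{\ell\,\Theta}+\delta)$.
\end{enumerate}
\end{corollary}

Since $\Theta\le\sum_i\log_2(1+\gamma_i^2)$, part (b) replaces the factor $\sqrt d$ in \eqref{eq:old} by logarithms. A coordinate now contributes little when it is either very transient or very durable.

The next corollary takes the competitor to be a Bayes-optimal policy.

\begin{corollary}[\textbf{Comparison at a Higher Noise Level}]\label{cor:noise}
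In any Gauss--Markov linear contextual bandit, let $\Reg^*(T;v)$ be the infimum of the regret over policies when the noise variance is changed to $v$. Then
\[
\Reg(T)\le C\ell\big[\Reg^*(T;v)+T\sqrt{\ell/v}+\delta T\big].
\]
\end{corollary}

To compare at the \emph{same} noise level, we must bound the lasting information of a good policy. A policy can acquire much information without regret when the rewards contain a rich signal common to all actions. We show that this is the only obstruction.

In Example~\ref{ex:ar}, let $\bar x_t=\E[x_{t,A_t^*}]$, where $A_t^*$ maximizes $f_{t,a}$, ties are broken uniformly, and the expectation is under the prior. The \emph{centered version} of the bandit has features $x_{t,a}-\bar x_t$. Centering subtracts the same term from the rewards of all actions, so it changes the feedback but not the regret of any action. A bandit equals its centered version if, for instance, the offsets are zero and each feature set is symmetric about the origin.

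\begin{theorem}[\textbf{Low Regret Forces Low Lasting Information}]\label{thm:converse}
Consider the centered version of Example~\ref{ex:ar} with $\sigma=1$, and let $\rho\in(0,1/2]$. Every policy $\pi$ with $\Reg(T;\pi)\le\rho T$ satisfies
\[
\LI(T;\pi)\le C\log(K/\rho)\,\rho^{1/8}\,T .
\]
\end{theorem}

\begin{corollary}[\textbf{BackPS Learns Whenever Any Policy Does}]\label{cor:universal}
Consider Example~\ref{ex:ar} with $\sigma=1$, and let $\rho\in(0,1/2]$. If some policy has regret at most $\rho T$ in the centered version, then BackPS, run in the original bandit, satisfies
\[
\Reg(T)\le C\log^2(K/\rho)\,\rho^{1/16}\,T .
\]
\end{corollary}

For centered bandits, the Bayes-optimal average regret and the average regret of BackPS are thus polynomially related, up to logarithms. The relation is uniform over dimensions, contexts, drift rates and horizons. We have not optimized the exponent.

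\section{Separating Examples}\label{sec:examples}

Each example below is an instance of Example~\ref{ex:ar} with $\sigma=1$. The first shows that the choice of target matters.

\begin{proposition}[\textbf{The Target and the Logarithm}]\label{prop:target}
There is a family of bandits with $d=1$, $K=2$ and $\gamma_1=1/2$ in which an observer with $\LI=0$ has long-run average regret $\rho\to0$. Along this family, BackPS has long-run average regret of exact order $\rho\log(1/\rho)$. For TS and for LinPS it is at least $\rho^{c}$, for a constant $c<1$.
\end{proposition}

With $\delta=\rho$, Theorem~\ref{thm:main} is tight up to a constant on this family. Its conclusion with $\varepsilon=0$ is false for TS and LinPS.

\begin{proposition}[\textbf{The Information Term}]\label{prop:info}
For all $d,m\ge1$ and $T=dm$, there is a bandit with $K=2$ in which every policy has regret at least $\sqrt{dT}/5$, while an observer has regret at most $1$ and $\LI=\frac d2\log(1+T^2)$.
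\end{proposition}

\begin{proposition}[\textbf{The Gain from Adaptive Competitors}]\label{prop:adaptive}
For large $n$ and $T=2^n$, there is a bandit with $K=2T$ whose maximum information gain is $\Omega(T/\log^4T)$, and in which BackPS has regret $O(\sqrt T\log^{5/2}T)$.
\end{proposition}

\section{Conclusion and Future Work}

Several questions remain. We do not know the best exponent in Corollary~\ref{cor:universal}, or how far its centering can be relaxed. Our results concern exact sampling in a known model, and they do not cover the finite ensembles, learned features and learned dynamics of \citet{zhu2023}. Gaussianity is used throughout, so their model of abrupt changes would need other ideas.

Within the Gaussian model, we have given a precise sense in which a predictive sampler uses lasting information well. Up to logarithms, it matches any way of tracking the environment, and it pays only for the lasting information which that way of tracking acquires.

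\appendix

\section{Technical Proofs}

We write $\|y\|_M=\sqrt{y^\top My}$ and use three standard facts.
\begin{enumerate}
\item[(F1)] Suppose that linear measurements of a Gaussian vector, with Gaussian noise, are chosen using earlier outcomes and independent randomness. The posterior is then the Gaussian law that one would obtain had the realized measurements been fixed in advance, because the selection rules cancel in Bayes' formula. Further measurements only decrease the posterior covariance.
\item[(F2)] If $P_0=\N(m,M)$, then for every law $P$ and vector $x$,
$(x^\top(\E_PX-m))^2\le2\,\|x\|_M^2\,\mathrm{KL}(P\,\|\,P_0)$.
This follows from the Donsker--Varadhan formula; see \citet{russozou2016} for its use in bounding selection bias.
\item[(F3)] The expected maximum of at most $K$ centered Gaussian variables with variances at most $v$ is at most $\sqrt{2v\log K}$.
\end{enumerate}

\subsection{A One-Step Comparison}

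Fix $\delta\in(0,1/2]$, and put $\ell=\log(K/\delta)$ and $\kappa=2\sqrt\ell\ge2$. In this subsection $\vt\sim\N(0,I)$, and there are at most $K$ actions with values $f_a(\vt)=c_a+v_a^\top\vt$, where $\|v_a\|\le2$. Put $h=\max_af_a$ and $\Delta_a=h-f_a$. Let $A^*$ maximize $f_a(\vt)$, with ties broken by a fixed rule, and put
\[
\Phi=\min_a\E\|v_{A^*}-v_a\| .
\]
A \emph{random action} or index may depend on $\vt$ in any way.

\begin{lemma}\label{lem:tail}
Let $w_1,\dots,w_N$ be fixed vectors of norm at most $4$, with $N\le K^2$. Every random index $J$ satisfies $\E[w_J^\top\vt]\le\kappa\,\E\|w_J\|+\delta$.
\end{lemma}
\begin{proof}
We have $w_J^\top\vt-\kappa\|w_J\|\le\sum_j(w_j^\top\vt-\kappa\|w_j\|)_+$. The right side has expectation at most $4K^2e^{-\kappa^2/2}/\sqrt{2\pi}=4\delta^2/\sqrt{2\pi}\le\delta$.
\end{proof}

The next lemma says that nearly optimal actions are close to the optimal one. Perturbing a Gaussian field to study its near-maximizers is a familiar device \citep{chatterjee2014}. We need a bound that is linear in the gap and has a small coefficient on $\Phi$.

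\begin{lemma}\label{lem:close}
Every random action $B$ satisfies
$\E\|v_B-v_{A^*}\|\le\frac14(\Phi+\delta/\kappa)+72\kappa\,\E\Delta_B(\vt)$.
\end{lemma}
\begin{proof}
Let $s=1/(24\kappa)$, and let $g\sim\N(0,I)$ be independent of $(\vt,B)$. Put $\psi=\E[h(\vt+sg)-h(\vt)]$. Keeping only the actions $A^*$ and $B$ in the maximum gives
\[
h(\vt+sg)-h(\vt)\ge s\,v_{A^*}^\top g+s\big((v_B-v_{A^*})^\top g\big)_+-\Delta_B(\vt).
\]
Taking expectations and using $\sqrt{2\pi}<3$, we get, for every random action $B$,
\begin{equation}\label{eq:star}
\E\|v_B-v_{A^*}\|\le\frac3s\big(\psi+\E\Delta_B(\vt)\big).
\end{equation}

It remains to bound $\psi$. Let $B_s$ maximize $f_a(\vt+sg)$, and put $U=\psi+\E\Delta_{B_s}(\vt)\ge\psi$. Since $h(\vt+sg)=h(\vt)-\Delta_{B_s}(\vt)+s\,v_{B_s}^\top g$, we have $U=s\,\E[v_{B_s}^\top g]$. The action $B_s$ is a function of the standard Gaussian vector $\tilde\vt=(\vt+sg)/\sqrt{1+s^2}$, and $\E[g\mid\tilde\vt]=s\tilde\vt/\sqrt{1+s^2}$. Let $a_0$ attain the minimum in $\Phi$. By Lemma~\ref{lem:tail}, and then by \eqref{eq:star} for the random action $B_s$,
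\[
U=\frac{s^2}{\sqrt{1+s^2}}\,\E\big[(v_{B_s}-v_{a_0})^\top\tilde\vt\big]
\le s^2\big(\kappa\,\E\|v_{B_s}-v_{a_0}\|+\delta\big)
\le s^2(\kappa\Phi+\delta)+3\kappa sU .
\]
As $3\kappa s=1/8$, it follows that $\psi\le U\le2s^2(\kappa\Phi+\delta)$. Substituting in \eqref{eq:star} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:indep}
If random actions $A$ and $B$ are independent of each other, and $e=\E\Delta_A(\vt)+\E\Delta_B(\vt)$, then
$\E\|v_A-v_B\|\le360\kappa e+2\delta/\kappa$.
\end{lemma}
\begin{proof}
Put $d_A=\E\|v_A-v_{A^*}\|$ and $d_B=\E\|v_B-v_{A^*}\|$. By independence,
\[
\min_a\E\|v_A-v_a\|\le\E\|v_A-v_B\|\le d_A+d_B .
\]
The triangle inequality and Lemma~\ref{lem:close} now give
$\Phi\le2d_A+d_B\le\frac34(\Phi+\delta/\kappa)+144\kappa e$.
Hence $\Phi\le576\kappa e+3\delta/\kappa$. By Lemma~\ref{lem:close} again,
$d_A+d_B\le\frac12(\Phi+\delta/\kappa)+72\kappa e\le360\kappa e+2\delta/\kappa$.
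\end{proof}

\begin{lemma}[\textbf{Comparison}]\label{lem:compare}
Let $\G$ be a $\sigma$-field such that, given $\G$, $\vt\sim\N(m,I-Q)$ with $0\preceq Q\preceq I$. Both $m$ and $Q$ may be random. Let $B$ be a $\G$-measurable action. Let the pair $(\vt',A)$ be independent of $(\vt,\G)$, with $\vt'\sim\N(0,I)$ and $\E\Delta_A(\vt')\le\varepsilon$. Then
\[
\E\Delta_A(\vt)\le C\ell\Big(\E\Delta_B(\vt)+\sqrt{\ell\,\E(v_A^\top m)^2}+\varepsilon+\delta\Big).
\]
\end{lemma}
\begin{proof}
We move $\vt'$ so that it agrees with $\G$, by a form of Matheron's rule \citep[see][]{wilson2020}. With a fresh $g\sim\N(0,I)$, put
\[
\vt''=m+(I-Q)\vt'+(Q-Q^2)^{1/2}g .
\]
Given $\G$, this vector has law $\N(m,I-Q)$. So $\vt''\sim\N(0,I)$ and $\E\Delta_B(\vt'')=\E\Delta_B(\vt)$.

We next bound the gap of $A$ at $\vt''$. We have $\E h(\vt'')=\E h(\vt')$. Also $\E[v_A^\top m]=0$, because $A$ is independent of $m$ and $\E m=0$. Applying Lemma~\ref{lem:tail} conditionally on $Q$, and using $Q^2\preceq Q$, we obtain
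\[
\E\Delta_A(\vt'')=\E\Delta_A(\vt')+\E[v_A^\top Q\vt']
\le\varepsilon+\kappa\sqrt{\E[v_A^\top Qv_A]}+\delta .
\]
The law of total variance gives $\E Q=\E[mm^\top]$. By independence, $\E[v_A^\top Qv_A]=\E(v_A^\top m)^2$.

Finally, $A$ is independent of $\vt$, and $B$ is independent of $\vt'$. By Lemma~\ref{lem:tail},
\[
\E\Delta_A(\vt)=\E h(\vt')-\E c_A=\E\Delta_A(\vt')+\E\big[(v_A-v_B)^\top\vt'\big]
\le\varepsilon+\kappa\,\E\|v_A-v_B\|+\delta .
\]
Since $A$ and $B$ are independent, Lemma~\ref{lem:indep} applies with $\vt''$ in place of $\vt$. Together with the two gap bounds above, it completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\rho_t$ be the observer's expected regret at time $t$, and put $\lambda_t=\I(\theta_{t+1};O_t\mid D_{t-1})$. We may assume that $\LI=\sum_{t<T}\lambda_t$ is finite. The history $H_t$ is that of the sampler.

\textbf{Step 1: a copy of the observer that holds only lasting information.}
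Given $D_{t-1}$, the pair $(O_t,\theta_{t+1})$ is Gaussian. The law of $O_t$ given $(D_{t-1},\theta_{t+1})$ therefore has the form $\N(\alpha_t+M_t\theta_{t+1},N_t)$, where $\alpha_t$, $M_t$ and $N_t\succeq I$ are functions of $D_{t-1}$. Start from an independent seed $\tilde D_{-1}$ with the law of $D_{-1}$, and use fresh standard Gaussian noise $Z'_t$ to define
\[
\tilde O_t=\alpha_t(\tilde D_{t-1})+M_t(\tilde D_{t-1})\,\theta_{t+1}+N_t(\tilde D_{t-1})^{1/2}Z'_t,
\qquad \tilde D_t=(\tilde D_{t-1},\tilde O_t).
\]
We claim that $(\tilde D_t,\theta_{t+1})$ has the same law as $(D_t,\theta_{t+1})$. This holds for $t=-1$. Suppose it holds for $t-1$. The innovation $W_{t+1}$ is independent of $(\tilde D_{t-1},\theta_t)$ and of $(D_{t-1},\theta_t)$. So $(\tilde D_{t-1},\theta_{t+1})$ and $(D_{t-1},\theta_{t+1})$ have the same law, and the claim for $t$ follows from the definition of $\tilde O_t$. In particular, $\I(\theta_{t+1};\tilde O_t\mid\tilde D_{t-1})=\lambda_t$.

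\textbf{Step 2: the regret of the copy.}
Put $\G_t=\sigma(H_t,\tilde D_t)$ and $w_t=\E[W_{t+1}\mid\G_t]$. Since $W_{t+1}$ is independent of $(H_t,\tilde D_{t-1})$,
\[
\I(W_{t+1};H_t,\tilde D_t)=\I(W_{t+1};\tilde O_t\mid H_t,\tilde D_{t-1})
\le\I(\theta_{t+1},W_{t+1},H_t;\tilde O_t\mid\tilde D_{t-1})=\lambda_t .
\]
Because $\|x_{t,a}\|_S\le1$, (F2) gives
\begin{equation}\label{eq:peek}
\E\max_a(x_{t,a}^\top w_t)^2\le2\lambda_t .
\end{equation}
Let $\tilde B_t$ be the observer's selection rule applied to $\tilde D_t$. By Step 1,
$\E[b_{t,\tilde B_t}+x_{t,\tilde B_t}^\top\theta_{t+1}]=\E[b_{t,B_t}+x_{t,B_t}^\top\theta_{t+1}]=\E f_{t,B_t}$.
Hence
\begin{equation}\label{eq:copy}
\E\Big[\max_af_{t,a}-f_{t,\tilde B_t}\Big]=\rho_t+\E\big[x_{t,\tilde B_t}^\top w_t\big]\le\rho_t+\sqrt{2\lambda_t}.
\end{equation}

\textbf{Step 3: the copy rarely improves the sampler's forecast.}
Given the trajectory $\theta_{0:T}$, the histories $H_T$ and $\tilde D_{T-1}$ are independent. By the chain rule and data processing,
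\begin{equation}\label{eq:chain}
\sum_{t<T}\I(R_{t+1};\tilde D_t\mid H_t,A_t)\le\I(H_T;\tilde D_{T-1})\le\I(\theta_{0:T};\tilde D_{T-1})=\LI .
\end{equation}
The equality holds because, given $\tilde D_{t-1}$, the measurement $\tilde O_t$ depends on the trajectory only through $\theta_{t+1}$.

Put $u_t=\E[\theta_{t+1}\mid\G_t]-\E[\theta_{t+1}\mid H_t]$. Given $H_t$, the action $A_t$ is independent of $(\theta_{t+1},\tilde D_t)$. Given $(H_t,A_t)$, the reward is Gaussian with variance at most $2$. So (F2) and \eqref{eq:chain} give $\sum_{t<T}\E(x_{t,A_t}^\top u_t)^2\le4\LI$. Define
\[
q_t=\E\big(x_{t,A_t}^\top\Gamma(\E[\theta_t\mid\G_t]-\mu_t)\big)^2=\E\big(x_{t,A_t}^\top(u_t-w_t)\big)^2 .
\]
With \eqref{eq:peek}, we obtain $\sum_{t<T}q_t\le12\LI$.

\textbf{Step 4: comparison.}
Condition on $H_t$. Write $\theta_t=\mu_t+\Lambda\vt$ and $\hat\theta_t=\mu_t+\Lambda\vt'$, where $\Lambda$ has full column rank and $\Lambda\Lambda^\top=\Sigma_t$. Then $f_{t,a}=c_a+v_a^\top\vt$, where $v_a=\Lambda^\top\Gamma^\top x_{t,a}$ has norm at most $1$. By (F1), $\vt$ is Gaussian given $\G_t$, with covariance at most $I$. Given $H_t$, the pair $(\vt',A_t)$ is independent of $(\vt,\tilde D_t)$. Thus Lemma~\ref{lem:compare} applies with $B=\tilde B_t$. Averaging over $H_t$ with Jensen's inequality, and using \eqref{eq:copy},
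\[
\E\Big[\max_af_{t,a}-f_{t,A_t}\Big]\le C\ell\Big(\rho_t+\sqrt{2\lambda_t}+\sqrt{\ell q_t}+\varepsilon+\delta\Big).
\]
Summing over $t$ and applying the Cauchy--Schwarz inequality proves the theorem. \qed

\subsection{Proofs of Corollaries~\ref{cor:ar} and~\ref{cor:noise}}

\begin{lemma}\label{lem:forward}
Under the dynamics of Example~\ref{ex:ar} and any policy, put $F_t=\Gamma\Sigma_t\Gamma$ and $G_t=\Cov(\E[\theta_{t+1}\mid H_t,\theta_{t+2}]\mid H_t)$. Then $F_t\preceq G_t\preceq F_t+\Gamma S\Gamma$.
\end{lemma}
\begin{proof}
We have $G_t=F_t+S-\Cov(\theta_{t+1}\mid H_t,\theta_{t+2})$. By (F1) and the Markov property, the last covariance lies between $\Cov(\theta_{t+1}\mid\theta_t,\theta_{t+2})=S(I+\Gamma^2)^{-1}$ and $\Cov(\theta_{t+1}\mid\theta_{t+2})=S$. Finally, $S-S(I+\Gamma^2)^{-1}\preceq\Gamma S\Gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ar}]
(a) LinPS maximizes $b_{t,a}+x_{t,a}^\top\zeta$, where $\zeta\sim\N(\Gamma\mu_t,G_t)$. By Lemma~\ref{lem:forward}, we can write $\zeta=\Gamma\hat\theta_t+\eta$. Given $H_t$, the vector $\eta$ is centered Gaussian, is independent of $\hat\theta_t$, and has covariance at most $\Gamma S\Gamma$. If $\hat A$ maximizes $\hat f_{t,a}$, then $\hat f_{t,\hat A}-\hat f_{t,A_t}\le(x_{t,A_t}-x_{t,\hat A})^\top\eta$. By (F3), the conditional mean of the right side is at most $\sqrt{2\nu\log K}$.

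(b) Put $e_i=\min\{1,\sqrt{1-\gamma_i^2}/(s_i\gamma_i)\}$, with $e_i=1$ if $s_i\gamma_i=0$. At each time, let the observer measure coordinate $i$ just precisely enough to bring its posterior variance to $e_i$, and then act greedily. By (F3), its regret per step is at most $(2\log K\sum_is_i^2\gamma_i^2e_i)^{1/2}=\sqrt{2\Theta\log K}$. For $t\ge1$, the variance before the measurement is $\gamma_i^2e_i+1-\gamma_i^2$, so
\[
\lambda_t\le\I(\theta_t;O_t\mid D_{t-1})=\tfrac12\sum_i\log\big(1+(1-\gamma_i^2)(1/e_i-1)\big)\le\Theta/2 .
\]
Also $\lambda_0<\infty$ and $\nu\le\sum_is_i^2\gamma_i^2(1-\gamma_i^2)\le\Theta$. Theorem~\ref{thm:main} and part (a) give the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
A policy for noise variance $v$ is an observer with $V_t=x_{t-1,A_{t-1}}^\top/\sqrt v$. It has $\lambda_t\le\frac12\log(1+1/v)\le1/(2v)$. Apply Theorem~\ref{thm:main} and take the infimum over policies.
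\end{proof}

\subsection{Proofs of Theorem~\ref{thm:converse} and Corollary~\ref{cor:universal}}

In this subsection $x_{t,a}$ denotes the centered feature, so $\|x_{t,a}\|\le2$. Put $y_{t,a}=\Gamma x_{t,a}$. Almost surely all maximizers of $f_{t,a}$ share the same vector $y_{t,a}$, and centering gives $\E y_{t,A_t^*}=0$. The quantities $H_t$, $A_t$, $\Sigma_t$ and the one-step regret $\rho_t$ now refer to $\pi$. Take $\delta=\rho$, so that $\ell=\log(K/\rho)$.

The idea is that a good policy must know the differences between nearly tied actions very precisely. These differences could then be learned from much noisier data. We write the optimal feature in terms of such differences by moving to an independent copy of the environment in small steps.

\textbf{Step 1: reduction to forecast variances.}
For $t\ge1$, put $x=x_{t-1,A_{t-1}}$. Conditioning also on $\theta_{t-1}$ shows that
\[
\Sigma_t\succeq S-\frac{Sxx^\top S}{1+x^\top Sx}\succeq\frac S{1+x^\top Sx}\succeq\frac S5 .
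\]
Also $\Sigma_0=I\succeq S$. Lemma~\ref{lem:forward} therefore gives $G_t\preceq6F_t$. Revealing $\theta_{t+2}$ lowers the variance of $R_{t+1}$ by $\|x_{t,A_t}\|_{G_t}^2$ and leaves a variance of at least $1$. Hence
\begin{equation}\label{eq:reduce}
\LI(T;\pi)\le\tfrac12\sum_{t<T}\E\|x_{t,A_t}\|_{G_t}^2\le3\sum_{t<T}\E\|y_{t,A_t}\|_{\Sigma_t}^2 .
\end{equation}

\textbf{Step 2: nearly tied actions are resolved.}
Let $B$ be any random action. We claim that
\begin{equation}\label{eq:resolved}
\E\|y_{t,B}-y_{t,A_t^*}\|_{\Sigma_t}\le72\kappa\big(\rho_t+\E[f_{t,A_t^*}-f_{t,B}]\big)+\delta .
\end{equation}
Condition on $(H_t,A_t)$, and write $\theta_t=\mu_t+\Lambda\vt$ as before, so that $\|v_a-v_{a'}\|=\|y_{t,a}-y_{t,a'}\|_{\Sigma_t}$. Let $r$ be the conditional regret of $A_t$. Lemma~\ref{lem:close}, applied to the constant action $A_t$, gives $\Phi\le\frac14(\Phi+\delta/\kappa)+72\kappa r$. So $\Phi\le96\kappa r+\delta/(3\kappa)$. Applying the lemma to $B$ and averaging proves \eqref{eq:resolved}.

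\textbf{Step 3: a path to an independent environment.}
Let $\theta'$ be an independent copy of the trajectory $\theta$. For an integer $n\ge1$, put
\[
\theta^k=\cos\!\Big(\frac{\pi k}{2n}\Big)\theta+\sin\!\Big(\frac{\pi k}{2n}\Big)\theta',\qquad k=0,\dots,n .
\]
Each $\theta^k$ has the law of $\theta$. Let $a_t^k$ be its optimal action at time $t$. For $k<n$, run the policy in environment $\theta^k$ with independent noise and seeds, and let $\Sigma_t^k$ be its posterior covariance. Run $0$ is the original run, so $\Sigma_t^0=\Sigma_t$.

The expected optimal values in environments $k$ and $k+1$ agree, and $\E[\theta^k\mid\theta^{k+1}]=\cos(\frac\pi{2n})\theta^{k+1}$. By (F3), the expected gap of $a_t^{k+1}$ in environment $k$ is
\[
\E\big[y_{t,a_t^{k+1}}^\top(\theta_t^{k+1}-\theta_t^k)\big]
=\Big(1-\cos\frac\pi{2n}\Big)\E\big[y_{t,a_t^{k+1}}^\top\theta_t^{k+1}\big]\le\frac{C\kappa}{n^2}.
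\]
Applying \eqref{eq:resolved} in run $k$ with $B=a_t^{k+1}$, and in run $0$ with $B=A_t$, gives
\begin{equation}\label{eq:links}
\E\|y_{t,a_t^{k+1}}-y_{t,a_t^k}\|_{\Sigma_t^k}\le C\ell(\rho_t+n^{-2}+\delta),\qquad
\E\|y_{t,A_t}-y_{t,a_t^0}\|_{\Sigma_t^0}\le C\ell(\rho_t+\delta).
\end{equation}

\textbf{Step 4: two deterministic inequalities.}
Fix $n$ feature sequences $(x_t^k)_{t<T}$, $k=0,\dots,n-1$, with norms at most $2$, and a number $v\ge1$. Consider an auxiliary AR(1) trajectory $\theta^\circ$ with the law of $\theta$. Measuring $(x_s^k)^\top\theta^\circ_{s+1}$ for $s<t$, with unit noise, leaves a covariance $\Sigma_t^k$ for $\theta_t^\circ$. Let $\Sigma_t^+$ be the covariance left by sequence $0$ with unit noise, together with all $n$ sequences with independent noise of variance $v$, again for $s<t$. Then $\Sigma_t^+\preceq\Sigma_t^0\preceq I$, and
\begin{equation}\label{eq:det}
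\Sigma_t^+\preceq v\,\Sigma_t^k\quad(k<n),\qquad\qquad
\sum_{t<T}\|\Gamma x_t^0\|^2_{\Sigma_t^0-\Sigma_t^+}\le\frac{20nT}v .
\end{equation}
For the first inequality, take the linear estimator that is optimal for sequence $k$ with unit noise, and apply it to the data with noise variance $v$. Its error covariance is at most $v\Sigma_t^k$.

For the second, note that the summand is the mean squared change that the extra data make in the forecast of the next unit-noise measurement. That measurement has variance at most $5$. The extra data carry at most $\frac{nT}2\log(1+4/v)\le2nT/v$ nats about $\theta^\circ$. The bound follows from (F2) and the chain rule, as in \eqref{eq:chain}.

The inequalities \eqref{eq:det} hold for all feature sequences. We apply them to the sequences realized in the $n$ runs. By (F1), the matrices $\Sigma_t^k$ are then those of Step 3.

\textbf{Step 5: conclusion.}
Put
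\[
z_t=y_{t,A_t}-y_{t,a_t^n}=(y_{t,A_t}-y_{t,a_t^0})+\sum_{k<n}(y_{t,a_t^k}-y_{t,a_t^{k+1}}).
\]
By \eqref{eq:links}, the first part of \eqref{eq:det}, and $\sum_t\rho_t\le\rho T$,
\[
\frac1T\sum_{t<T}\E\|z_t\|_{\Sigma_t^+}\le C\ell\sqrt v\,(n\rho+1/n).
\]
The vector $y_{t,a_t^n}$ has mean zero and is independent of run $0$. Since $\|y_{t,A_t}\|\le2$ and $\|z_t\|\le4$, splitting $\Sigma_t=(\Sigma_t-\Sigma_t^+)+\Sigma_t^+$ gives
\[
\E\|y_{t,A_t}\|_{\Sigma_t}^2=\E\big[y_{t,A_t}^\top\Sigma_tz_t\big]
\le4\,\E\|y_{t,A_t}\|_{\Sigma_t-\Sigma_t^+}+2\,\E\|z_t\|_{\Sigma_t^+}.
\]
By \eqref{eq:reduce}, the second part of \eqref{eq:det}, and the Cauchy--Schwarz inequality,
\[
\LI(T;\pi)/T\le C\sqrt{n/v}+C\ell\sqrt v\,(n\rho+1/n).
\]
Choosing $n=\lceil\rho^{-1/2}\rceil$ and $v=n^{3/2}$ bounds the right side by $C\ell\rho^{1/8}$. This proves Theorem~\ref{thm:converse}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
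A policy for the centered version is an observer for the original bandit, with the same regret and lasting information. Combine Theorem~\ref{thm:converse} with Theorem~\ref{thm:main}, taking $\delta=\rho$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:examples}}

\begin{proof}[Proof of Proposition~\ref{prop:target}]
Let $\gamma=1/2$, and let the two actions have $(b,x)=(0,-1)$ and $(b,x)=(-2u,1)$, where $u\to\infty$. The observer measures nothing and always selects the first action. Its regret per step is
$\rho=2\E(\gamma\theta_t-u)_+\asymp u^{-2}e^{-u^2/(2\gamma^2)}$.

The two actions are equally informative. So $\Sigma_t$ is deterministic and converges to a limit in $(0,1)$ that does not depend on $u$. We compute in this limit, where $\gamma\mu_t\sim\N(0,\gamma^2-F)$ with $0<F<\gamma^2$. Each sampler adds independent centered Gaussian noise to $\gamma\mu_t$, obtains some $\zeta\sim\N(0,V)$, and plays the second action when $\zeta>u$. For BackPS, $V=\gamma^2$. For TS, $V=1$. For LinPS,
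\[
V=\gamma^2+S-\big((F+S)^{-1}+\gamma^2/S\big)^{-1}>\gamma^2,
\]
because $F+S<1$. Put $\beta=(\gamma^2-F)/V<1$, so that $\E[\gamma\mu_t\mid\zeta]=\beta\zeta$. The regret per step is
\[
\rho+2\,\E\big[(u-\beta\zeta)\mathbf 1\{\zeta>u\}\big]\asymp e^{-u^2/(2V)} .
\]
This is of order $\rho\log(1/\rho)$ if $V=\gamma^2$, and it equals $\rho^{\gamma^2/V+o(1)}$ if $V>\gamma^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
Let $\Gamma=I$. Context $i\in\{1,\dots,d\}$ appears $m$ times and offers the features $\pm m^{-1/2}\mathbf e_i$, with zero offsets. Under any policy, the posterior mean of coordinate $i$ is centered Gaussian with variance at most $1/2$. The regret per step is therefore at least $m^{-1/2}\sqrt{2/\pi}\,(1-2^{-1/2})\ge m^{-1/2}/5$. The observer uses $V_0=TI$, measures nothing afterwards, and acts greedily. Its regret per step is at most $1/T$, and $\LI=\frac d2\log(1+T^2)$.
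\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adaptive}]
Let $\Gamma=I$. The parameter has $n$ shared coordinates $\theta^{(i)}$ and one private coordinate $\theta^{(s)}$ for each $s\in\{\pm1\}^n$. The actions are the pairs $(s,\pm)$, with mean rewards
\[
(2n)^{-1/2}\sum_{i\le n}s_i\theta^{(i)}\pm n^{-2}\theta^{(s)} .
\]
Playing each $s$ once gains at least $\frac T2\log(1+n^{-4})$ nats, as one sees by conditioning on the shared coordinates.

At time $0$, the observer measures the shared coordinates with noise variance $T^{-2}$ and obtains posterior means $m_i$. Put $J=\{i:|m_i|\le4/n\}$. Call $s$ a candidate if $s_i=\mathrm{sign}(m_i)$ for all $i\notin J$. At time $1$, the observer measures the private coordinates of the candidates with the same noise variance. From then on it selects the candidate action with the largest posterior mean. The expected number of candidates is $(1+O(1/n))^n=O(1)$, so $\LI=O(n^2)$.

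Except with probability $O(T^{-4})$, we have $|\theta^{(i)}-m_i|\le1/n$ for all $i$ and $|\theta^{(s)}|\le3\sqrt n$ for all $s$. On this event, correcting a sign outside $J$ gains at least $3\sqrt2\,n^{-3/2}$ in the shared term. It loses at most $3n^{-3/2}$ in the best private term. So the optimal action is a candidate action.

By (F3) and the Cauchy--Schwarz inequality, the observer's regret is $O(\sqrt n)$ at time $0$ and $O(\sqrt n/T)$ at each later time. Theorem~\ref{thm:main} with $\delta=1/T$ has $\ell=O(n)$, and it gives $\Reg(T)=O(n^{5/2}\sqrt T)$.
\end{proof}

\end{document}
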